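# Static versus Dynamic Robustness in Lossless Power Systems: Polylogarithmic Bounds for Inertialess and Low-Dimensional Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluctuating generation and demand expose a grid to disturbances of known size and unknown time course. Existing certificates bound the admissible size from below, without a guarantee on how much they lose. This paper compares the exact margin of the nonlinear dynamics with a static margin, defined by the power flow equations and the frequency limit alone. The network is lossless, voltage magnitudes are fixed, and line angles must stay below a fixed bound smaller than $\pi/2$. When each of the $n$ buses may be disturbed in proportion to its steady-state frequency response, the two margins differ by at most a logarithmic factor in two settings. For inertialess networks of any topology, the factor is logarithmic in $n$ and in the spread of the parameters. For networks with inertia and governors, bounded local parameters and at most cubic neighborhood growth, it is $O(\log n)$, and this order is attained. For all other symmetric uncertainty sets, including budget sets, the factor is polylogarithmic in both settings.

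## I. Introduction

Security is assessed on two levels. A static study asks whether the power flow equations have an acceptable solution for every anticipated change of the injections. A dynamic study asks whether angles and frequencies also remain acceptable along the way. The second is far more expensive. It also has to cover more than a list of steps, since renewable sources and large electronic loads fluctuate persistently while inertia is being retired.

Lee, Aolaritei, Vu and Turitsyn [1] posed the resulting problem: find the largest magnitude bound under which no disturbance, whatever its time course, breaks synchronism or the frequency limits. They obtained a lower bound from a small-gain theorem, and judged its accuracy on a single machine by comparison with step responses. That comparison raises the question studied here. On a large nonlinear network, how much worse than a constant disturbance can a time-varying one be?

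Earlier work falls into three groups. The first gives sufficient conditions for time-varying disturbances through reachability [2], input-to-state stability [3] or small gain [1], without bounding their conservatism. The second treats constant injections, either in steady state [4], [5] or after a step [6], [7]. The closest result is due to Smith, Jafarpour and Bullo [6]. They show that the largest frequency deviation of an inertialess network cannot grow while injections are constant and angles are cohesive, and they convert this into angle guarantees. Applied to a fluctuating disturbance, that argument pays separately for every jump. The third group shows that resonant loads can reduce the dynamic margin below the static one [8]. We know of no earlier polylogarithmic bound on this gap for nonlinear networks.

Our approach is to bound the frequencies by the disturbance, so that the angles at each instant solve a static problem of comparable size. Such maximal regularity estimates are classical for convex gradient flows in $L^2$ [9] and for linear symmetric diffusions in $L^p$, $1<p<\infty$ [10]. We need them for a nonlinear system in peak norms, and obtain them by comparing average frequencies over windows of lengths $h$ and $2h$. One comparison uses entropy dissipation, which goes back to Nash [11] and has recently given logarithmic bounds for linear electrical flows [12]. Inertia is handled by time averaging and a Combes–Thomas estimate [13]. Unlike singular perturbation [14], this does not require overdamped machines.

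There are three contributions, all for the lossless model with angle limits below $\pi/2$. First, for inertialess networks of any topology, the static and dynamic margins agree up to an explicit logarithm for proportional box uncertainty, and up to its fourth power for every symmetric uncertainty set. Second, for the full model of [1] with bounded local parameters and at most cubic growth, they agree up to $O(\log n)$ for the box, which is optimal, and up to $O(\log^{16}n)$ for every symmetric set. Third, in the latter class and for the box, the effect of inertia and governor lags on the margin vanishes as $n\to\infty$, provided the limits are not too tight and a vanishing change of the angle limits is allowed.

Section II formulates the problem and Section III collects preliminaries. Section IV proves the frequency bounds, and Section V derives the main results, Theorems 3 and 4. Section VI shows that the logarithm is necessary and that the certificate of [1] can lose a power of $n$. Section VII concludes.

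## II. System Model and Problem Formulation

The grid is a connected graph with $n\ge3$ buses and incidence matrix $E$. Line $l$ has coupling $\phi_l>0$, and $\Phi=\operatorname{diag}(\phi_l)$. Scalar functions, products and inequalities act on vectors entrywise. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_k$ for a unit vector.

### A. Power System Model

We use the model of [1], written in deviations from an equilibrium with line angles $\varphi^*$. With bus angles $x$, mechanical powers $q$ and disturbance $u$,

$$M\ddot x+D\dot x+F(x)=q,\qquad T\dot q+q+K\dot x=u,\tag{1}$$

$$F(x)=E\Phi f(E^\top x),\qquad f(z)=\sin(\varphi^*+z)-\sin\varphi^*.$$

The diagonal matrices $M,D,T,K$ contain the inertias, dampings, governor time constants and inverse droops. We assume $D_k>0$ and $M_k,T_k,K_k\ge0$, with $T_k=0$ whenever $K_k=0$. A load has $M_k=T_k=K_k=0$.

Let $S=D+K$ be the steady-state frequency response. Adding the two equations gives

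$$S\dot x+F(x)=u-\dot\eta,\qquad \eta=M\dot x+Tq.\tag{2}$$

The network is *inertialess* if $M=T=0$. This is the usual first-order model of droop-controlled inverters.

The operating limits are

$$|E^\top x|\le\bar z,\qquad \|\dot x\|_\infty\le\bar y,\tag{3}$$

where $\bar y\in(0,\infty]$, $\bar z>0$ and $|\varphi_l^*|+\bar z_l\le\gamma<\pi/2$. Put $\kappa=\cos\gamma$.

### B. Monotone Representation

Continue each $f_l$ along its tangents outside the interval $|\varphi_l^*+z_l|\le\gamma$. The original and continued models have the same trajectories until (3) fails, so the margins defined below are unchanged. We use the continued model throughout.

Now $\kappa\le f_l'\le1$, and $f_l'$ is 1-Lipschitz. The Jacobian $\nabla F(x)$ is a graph Laplacian with weights in $[\kappa\phi_l,\phi_l]$. Also $F=\nabla U$, where $U$ is invariant under a common shift of the angles and strongly convex on $\mathbf 1^\perp$. Hence $F(x)=b$ has exactly one solution up to a shift whenever $\mathbf 1^\top b=0$.

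### C. Problem Formulation

Let $\pi_k=S_k/\sum_jS_j$ and $\langle a\rangle=\sum_k\pi_ka_k$. For a matrix $A$, let $[A]$ be the larger of its operator norms induced by $\|a\|_\infty$ and by $\langle|a|\rangle$.

**Definition 1.** A norm on $\mathbb R^n$ is *symmetric* if $\|Aa\|\le[A]\,\|a\|$ for all $A$ and $a$. We scale it so that the maximum of $\|a\|_\infty$ on its unit ball is 1. For a signal, $\|a\|_{\sup}=\operatorname{ess\,sup}_t\|a(t)\|$.

**Remark 1.** The basic example is the *box norm* $\|\cdot\|_\infty$. Another is the budget norm $\max\{\|a\|_\infty,\langle|a|\rangle/\theta\}$ with $\pi_{\min}\le\theta\le1$. For equal $S_k$ and $\theta=k/n$, its ball is the convex hull of the unit disturbances affecting at most $k$ buses. For equal $S_k$, every norm invariant under permutations and sign changes is symmetric [15].

Taking $A$ diagonal shows that $|a|\le|b|$ implies $\|a\|\le\|b\|$. In particular, $\|\mathbf e_k\|=1$ for some $k$. Using also the averaging matrix, we get

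$$\|a\|_\infty\le\|a\|,\qquad \|\mathbf 1\|\langle|a|\rangle\le\|a\|\le\|\mathbf 1\|\,\|a\|_\infty.\tag{4}$$

A *response* is a solution of (1) that is at rest for $t\le0$ and is driven by a bounded measurable $u$. By causality, we may assume that $u$ vanishes after some finite time.

**Problem formulation.** Fix a symmetric norm.

- The *dynamic margin* $\mu_d$ is the supremum of all $\mu$ such that every response with $\|S^{-1}u\|_{\sup}\le\mu$ satisfies (3).
- The *power flow margin* $\mu_s$ is the supremum of all $\mu$ such that, for every vector $u$ with $\|S^{-1}u\|\le\mu$, the equation
$$F(x)=u-\langle S^{-1}u\rangle S\mathbf 1\tag{5}$$
has a solution with $|E^\top x|\le\bar z$.

The problem is to compare $\mu_d$ with the *static margin* $\hat\mu=\min\{\mu_s,\bar y\}$, which does not depend on $M$ or $T$.

## III. Definitions and Preliminaries

**Lemma 1.**

(i) Under a constant $u$, system (1) has a globally asymptotically stable synchronous state, up to a common shift. Its frequency is $\langle S^{-1}u\rangle$ and its angles solve (5). In particular, every response is Lipschitz on $\mathbb R$.

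(ii) We have $\mu_d\le\mu_s$. For the box norm, $\mu_d\le\hat\mu$.

(iii) If $\|S^{-1}F(x)\|<\mu_s$, then $|E^\top x|\le\bar z$.

*Proof.* (i) Let $\omega_0=\langle S^{-1}u\rangle$ and let $b$ be the right side of (5). Put $\tilde\omega=\dot x-\omega_0\mathbf 1$ and $\tilde q=q-u+\omega_0K\mathbf 1$. The function

$$V=U(x)-b^\top x+\tfrac12\tilde\omega^\top M\tilde\omega+\sum_{K_k>0}\frac{T_k\tilde q_k^2}{2K_k}$$

is proper on the state space modulo shifts, with its unique minimum at the synchronous state. It satisfies $\dot V=-\tilde\omega^\top D\tilde\omega-\sum_{K_k>0}\tilde q_k^2/K_k$. LaSalle's principle gives the claim.

(ii) Apply a step of size below $\mu_d$ and let $t\to\infty$. For the box norm, the step $u=\mu S\mathbf 1$ has limiting frequency $\mu$.

(iii) For $u=F(x)$, the vector $x$ is the unique solution of (5) up to a shift. ∎

The difference of two inertialess trajectories solves a linear equation of the following kind.

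**Definition 2.** Let $w_l(t)\in[\kappa\bar w_l,\bar w_l]$ be continuous line weights, with arbitrary $\bar w_l>0$, and put

$$\mathcal E_t(a,b)=\sum_{l=\{i,j\}}w_l(t)(a_i-a_j)(b_i-b_j).$$

A signal $W$ is a *diffusion with forcing $\xi$* if $\langle b\dot W\rangle=-\mathcal E_t(W,b)+\langle b\xi\rangle$ for all $b\in\mathbb R^n$.

The transition matrix $P(t,s)$ of a diffusion is nonnegative, fixes $\mathbf 1$ and preserves $\langle\cdot\rangle$. Hence $[P(t,s)]=1$. For fixed $t$, its adjoint with respect to $\langle ab\rangle$ is the transition matrix of the diffusion with time-reversed weights.

**Lemma 2.** Let $a,b\in\mathbb R^n$ and $\rho=e^b/(e^a+e^b)$. For all $s,t$,

$$2\max\big\{|\mathcal E_s(a,e^a\rho^2)|,\ |\mathcal E_s(e^a,\rho^2)|\big\}\le\kappa^{-1/2}\big(3\mathcal E_s(a,e^a)+\mathcal E_t(b,e^b)\big).$$

*Proof.* Fix a line $l=\{i,j\}$ with $a_i\ge a_j$. Put $\sigma_a=(a_i-a_j)(e^{a_i}-e^{a_j})$, and define $\sigma_b$ likewise. The mean value theorem and the Cauchy–Schwarz inequality give

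$$(a_i-a_j)e^{a_j/2}\le\sqrt{\sigma_a},\qquad (e^{a_i}-e^{a_j})e^{-a_i/2}\le\sqrt{\sigma_a},\qquad 2|e^{b_i/2}-e^{b_j/2}|\le\sqrt{\sigma_b}.$$

As a function of two scalars, $\rho$ satisfies

$$|\partial_a\rho^2|\le1,\qquad|\partial_a(e^a\rho^2)|\le e^a,\qquad|\partial_b\rho^2|\le2\rho\le e^{(b-a)/2}.$$

Move from $(a_j,b_j)$ to $(a_i,b_i)$ one coordinate at a time. Changing $b$ while $a=a_j$ gives the first inequality below, and changing it while $a=a_i$ gives the second:

$$|e^{a_i}\rho_i^2-e^{a_j}\rho_j^2|\le e^{a_i}-e^{a_j}+e^{a_j/2}\sqrt{\sigma_b},\qquad|\rho_i^2-\rho_j^2|\le a_i-a_j+e^{-a_i/2}\sqrt{\sigma_b}.$$

The line therefore contributes at most $w_l(s)(\sigma_a+\sqrt{\sigma_a\sigma_b})$ to either form. Since $w_l(s)\le w_l(t)/\kappa$, twice this quantity is at most $\kappa^{-1/2}(3w_l(s)\sigma_a+w_l(t)\sigma_b)$. Sum over the lines. ∎

**Lemma 3.** Let $p$ be an unforced diffusion with $p(0)\ge0$ and $\langle p(0)\rangle=1$. For every $m>0$,

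$$\frac1m\int_0^m\langle|p(t+1)-p(t)|\rangle\,dt\le4\kappa^{-1/4}\sqrt{\frac{\log(1/\pi_{\min})}{m}}.$$

*Proof.* By continuity, assume $p(0)>0$. The entropy $\langle p\log p\rangle$ lies in $[0,\log(1/\pi_{\min})]$ and decreases at the rate $I(t)=\mathcal E_t(\log p,p)$. Hence $\int_0^{m+1}I\le\log(1/\pi_{\min})$.

Fix $t\in[1,m+1]$ and put

$$\Theta(s)=\Big\langle\frac{2p(s)p(t)}{p(s)+p(t)}\Big\rangle.$$

Then $\Theta(t)=1$ and $\Theta'(s)=-2\mathcal E_s(p(s),\rho^2)$, where $\rho=p(t)/(p(s)+p(t))$. By Cauchy–Schwarz and Lemma 2,

$$\tfrac14\langle|p(t)-p(t-1)|\rangle^2\le\tfrac12\Big\langle\frac{(p(t)-p(t-1))^2}{p(t)+p(t-1)}\Big\rangle=1-\Theta(t-1)\le\kappa^{-1/2}\Big(3\int_{t-1}^tI+I(t)\Big).$$

Integrate over $t$ and apply Cauchy–Schwarz once more. ∎

## IV. Input-Output Stability Analysis

### A. Inertialess Networks

Let $\lambda$ be the smallest nonzero eigenvalue of $S^{-1}E\Phi E^\top$, and let $\Delta$ be its largest diagonal entry. Define

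$$\Lambda=\log\frac{64\Delta}{\kappa\lambda\pi_{\min}^2},\qquad
\Gamma=\begin{cases}130\,\Lambda/\sqrt\kappa&\text{for the box norm,}\\ 2^{15}\Lambda^4/\sqrt\kappa&\text{for any other symmetric norm.}\end{cases}\tag{6}$$

Since $\lambda\le2\Delta$, we have $\Lambda>4$ and $\Lambda\ge\log(1/\pi_{\min})$.

In this subsection, $x:\mathbb R\to\mathbb R^n$ is Lipschitz, and $v=\dot x+S^{-1}F(x)$ satisfies $\|v\|_{\sup}\le\mu$ with $\mu>0$. Put

$$G=\|\dot x\|_{\sup},\qquad W_h(t)=\frac{x(t+h)-x(t)}h,\qquad Q_h=\|W_h\|_{\sup}\le G.$$

Subtracting the equations at times $t+h$ and $t$ shows that $W_h$ is a diffusion with forcing $(v(t+h)-v(t))/h$. Its weights are the secant slopes of the functions $\phi_lf_l/\sum_jS_j$. Moreover,

$$W_{2h}(t)=\tfrac12\big(W_h(t)+W_h(t+h)\big).\tag{7}$$

The next lemma shows that the two terms in (7) cannot cancel much.

**Lemma 4 (Window doubling).**

(i) For the box norm, $\beta=\sqrt\kappa/(64\mu)$ and either sign,
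$$\sup_t\langle e^{\pm\beta W_h(t)}\rangle\le2\sup_t\langle e^{\pm\beta W_{2h}(t)}\rangle.$$

(ii) For every symmetric norm and every $m\ge1$,
$$Q_h\le Q_{2h}+2\kappa^{-1/4}\sqrt{\Lambda/m}\;G+8m\mu.$$

*Proof.* Measure time in units of $h$. Then $W_h$ is a diffusion whose forcing has norm at most $2\mu$.

(i) Put $a=\pm\beta W_h$, $N=\sup_t\langle e^{a(t)}\rangle$, $I(t)=\mathcal E_t(a,e^a)$ and $\epsilon=2\beta\mu=\sqrt\kappa/32$. Then

$$\frac d{dt}\langle e^a\rangle\le-I+\epsilon N.$$

Choose $t_0$ with $\langle e^{a(t_0)}\rangle\ge(1-\epsilon)N$. It follows that $\int_{t_0-2}^{t_0}I\le3\epsilon N$, and that $\langle e^a\rangle\ge(1-2\epsilon)N$ on $[t_0-1,t_0]$. Fix $t$ in the latter interval with $I(t)\le3\epsilon N$, and put

$$\Theta(s)=\Big\langle\frac{2e^{a(s)}e^{a(t)}}{e^{a(s)}+e^{a(t)}}\Big\rangle,\qquad\rho=\frac{e^{a(t)}}{e^{a(s)}+e^{a(t)}}.$$

By Lemma 2,

$$|\Theta'(s)|\le2|\mathcal E_s(a(s),e^{a(s)}\rho^2)|+2\epsilon N\le\kappa^{-1/2}\big(3I(s)+I(t)\big)+2\epsilon N.$$

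Since $\Theta(t)=\langle e^{a(t)}\rangle$, integration gives

$$\Theta(t-1)\ge\big(1-4\epsilon-12\epsilon/\sqrt\kappa\big)N\ge N/2.$$

The harmonic mean is at most the geometric mean. By (7), therefore, $\Theta(t-1)\le\langle e^{\pm\beta W_{2h}(t-1)}\rangle$.

(ii) Let $P$ be the transition matrix of $W_h$. The composition rule for $P$ gives two expressions for one matrix:

$$\begin{aligned}A&=\frac1m\int_0^mP(m+1,s)\big(P(s+1,0)-P(s,0)\big)\,ds\\&=\frac1m\int_0^m\big(P(m+1,s)-P(m+1,s+1)\big)P(s+1,0)\,ds.\end{aligned}$$

Apply Lemma 3 to the first expression, with initial values $\mathbf e_k/\pi_k$. This bounds the operator norm of $A$ for $\langle|\cdot|\rangle$. Applying it to the adjoint of the second expression bounds the operator norm for $\|\cdot\|_\infty$. Thus $[A]\le4\kappa^{-1/4}\sqrt{\Lambda/m}$.

For $0\le s\le m+1$, variation of constants gives $\|W_h(s)-P(s,0)W_h(0)\|\le4m\mu$. Together with (7), this yields

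$$\Big\|\frac1m\int_0^mP(m+1,s)W_{2h}(s)\,ds-W_h(m+1)-\tfrac12AW_h(0)\Big\|\le8m\mu.$$

The integral term has norm at most $Q_{2h}$, and the origin of time is arbitrary. ∎

**Theorem 1.** On any connected network, let $x:\mathbb R\to\mathbb R^n$ be Lipschitz with $\|\dot x+S^{-1}F(x)\|_{\sup}\le\mu$ in a symmetric norm. Then

$$\|\dot x\|_{\sup}\le\Gamma\mu,\qquad\|S^{-1}F(x)\|_{\sup}\le\Gamma\mu.$$

*Proof.* Put $g=S^{-1}F(x)=v-\dot x$. It suffices to show that $G+\mu\le\Gamma\mu$.

Let $h=1/(4\Delta)$, and let $J$ be the least integer with $h^*=2^Jh\ge8/(\kappa\lambda\pi_{\min})$. Then $1\le J\le2\Lambda$ and $\log(2^J/\pi_{\min})\le\Lambda$.

For the shortest window, $[S^{-1}\nabla F]\le2\Delta$ gives $\|\dot g\|\le2\Delta G$. Hence

$$G\le Q_h+2\mu+\Delta hG=Q_h+2\mu+G/4.$$

For the longest window, put $\tilde x=x-\langle x\rangle\mathbf 1$. Since $f_l'\ge\kappa$,

$$\kappa\lambda\pi_{\min}\|\tilde x\|_\infty^2\le\kappa\lambda\langle\tilde x^2\rangle\le\langle\tilde xg\rangle\le\|\tilde x\|_\infty\langle|g|\rangle.$$

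By (4), $\|\tilde x\|\le(G+\mu)/(\kappa\lambda\pi_{\min})$. Also $\langle\dot x\rangle=\langle v\rangle$, so $Q_{h^*}\le\mu+(G+\mu)/4$. Combining the two windows gives

$$G\le7\mu+2(Q_h-Q_{h^*}).\tag{8}$$

For the box norm, $J$ applications of Lemma 4(i) give $\pi_{\min}e^{\beta Q_h}\le2^Je^{\beta Q_{h^*}}$. Hence $Q_h-Q_{h^*}\le64\mu\Lambda/\sqrt\kappa$, and (8) proves the claim.

For a general norm, apply Lemma 4(ii) $J$ times with $m=256\Lambda^3/\sqrt\kappa$. This gives $Q_h-Q_{h^*}\le G/4+16\Lambda m\mu$. By (8), $G\le14\mu+2^{14}\Lambda^4\mu/\sqrt\kappa$. ∎

### B. Networks with Inertia and Governors

**Assumption 1.** For a constant $C_0\ge1$:

- every $D_k$ and $\phi_l$, and every nonzero $M_k,T_k,K_k$, lies in $[1/C_0,C_0]$, and $\kappa\ge1/C_0$;
- for every integer $d\ge1$, at most $C_0d^3$ buses lie within graph distance $d$ of any bus.

The growth condition holds for grids laid out in the plane with bounded bus density and bounded line length. Machines may be heterogeneous and underdamped.

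Under Assumption 1, $C$, $c$ and $O(\cdot)$ involve positive constants that depend only on $C_0$ and on fixed smoothing kernels. Let $\Gamma_n=\log n$ for the box norm and $\Gamma_n=\log^4n$ otherwise. Since $\Delta\le C$, $\lambda\ge c/n^2$ and $\pi_{\min}\ge c/n$, we have $\Gamma\le C\Gamma_n$.

Degrees are bounded, and $[A]$ is at most $C$ times the largest absolute row or column sum of $A$. Hence $\|Sa\|$ and $\|a\|$ are comparable, and

$$[\nabla F(x)]\le C,\qquad[\nabla F(x+a)-\nabla F(x)]\le C\|a\|.\tag{9}$$

Define the diagonal transfer matrices $B(s)=(I+Ts)^{-1}$ and $H(s)=Ms^2+Ds+KB(s)s$. In operator notation, a response satisfies

$$Hx+F(x)=Bu,\qquad q=B(u-K\dot x).\tag{10}$$

The entries of $B$ and $sH^{-1}$ are proper, with denominators of degree at most two and positive coefficients. Their parameters range over finitely many compact sets, on each of which the degree is constant. Each impulse response is therefore a bounded multiple of an impulse plus a function bounded by $Ce^{-ct}$.

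For a response with $\|S^{-1}u\|_{\sup}\le\mu$, it follows that

$$\|\dot x\|_{\sup}+\|\eta\|_{\sup}\le CZ,\qquad\text{where } Z=\mu+\|F(x)\|_{\sup}<\infty.\tag{11}$$

We bound $Z$ by separating slow and fast motion. For a Schwartz function $\chi$ with integral 1, put $\chi_\tau(t)=\chi(t/\tau)/\tau$ and $x_\tau=\chi_\tau*x$.

**Lemma 5 (Slow motion).** Under Assumption 1, for $\tau>0$ and in the norm $\|\cdot\|_{\sup}$,

$$F(x_\tau)=\chi_\tau*F(x)+O(\tau^2Z^2),\qquad S\dot x_\tau+F(x_\tau)=\chi_\tau*u+O(Z/\tau+\tau^2Z^2).$$

*Proof.* By (11), $\|x(s)-x_\tau(t)\|\le CZ(\tau+|t-s|)$. Expand $F(x(s))$ about $x_\tau(t)$ and integrate against $\chi_\tau(t-s)$. The linear term vanishes, and (9) bounds the remainder. For the second claim, convolve (2) with $\chi_\tau$ and use $\dot\chi_\tau*\eta=O(Z/\tau)$. ∎

**Lemma 6 (Fast motion).** Let the Fourier transform $\hat\chi$ be smooth, real and even, equal to 1 on $[-1,1]$ and zero outside $[-2,2]$. Under Assumption 1, for $\tau\ge2$,

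$$\|F(x)-\chi_\tau*F(x)\|_{\sup}\le Z/4+C\tau\mu+C\tau^3Z^2.$$

*Proof.* By (9) and (11), $F(x(t))$ is $CZ$-Lipschitz. Fix a small constant $\tau_0\le1$ such that $\|F(x)-\chi_{\tau_0}*F(x)\|_{\sup}\le Z/4$.

It remains to bound $\Psi*F(x)$ for $\Psi=\chi_{\tau_0}-\chi_\tau$. The transform $\hat\Psi(\nu)$ is supported in the band $1/\tau\le|\nu|\le2/\tau_0$, and $|\hat\Psi^{(p)}|\le C|\nu|^{-p}$ for $p\le4$.

*Step 1: linearization at one instant.* Fix a time, which we call 0, and put $L=\nabla F(x(0))$. Then

$$F(x(t))=\text{const}+Lx(t)+r(t),\qquad\|r(t)\|\le CZ^2t^2.$$

Convolution with $\Psi$ annihilates constants. Taking Fourier transforms of tempered distributions in (10) gives

$$\Psi*F(x)=\mathcal K*(Bu-r)+\Psi*r,\qquad\hat{\mathcal K}=\hat\Psi LR,\qquad R=(H(\mathrm i\nu)+L)^{-1}.\tag{12}$$

The next step shows that $R$ exists on the band, so $\mathcal K$ is a Schwartz kernel.

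*Step 2: spatial decay.* On the band, $|H_k|\le C|\nu|$, $\operatorname{Im}H_k/\nu\ge D_k$, and the first four derivatives of $H_k$ are bounded. For a Euclidean unit vector $y\in\mathbb C^n$, the number $\sigma=y^*(H+L)y$ therefore satisfies

$$|\sigma|\ge c|\nu|,\qquad y^*Ly\le|\sigma|+C|\nu|\le C|\sigma|.$$

Fix a bus $o$ and put $\Omega=\operatorname{diag}(e^{\epsilon\operatorname{dist}(o,k)})$, where $\epsilon=c_1/\sqrt\tau$. A line $\{i,j\}$ contributes to $y^*(\Omega^{-1}L\Omega-L)y$ its weight times

$$-2(\cosh\theta-1)\operatorname{Re}(y_i^*y_j)-2\mathrm i\sinh\theta\,\operatorname{Im}(y_i^*y_j),\qquad\theta=\log(\Omega_j/\Omega_i).$$

Here $|\theta|\le\epsilon$ and $|\operatorname{Im}(y_i^*y_j)|\le|y_i||y_i-y_j|$. The total therefore has modulus at most $C\epsilon^2+C\epsilon\sqrt{y^*Ly}$. Since $\epsilon^2\le c_1^2|\nu|$, this is at most $|\sigma|/2$ for a small constant $c_1$. Consequently,

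$$\|\Omega^{-1}R\Omega\|_2\le C/|\nu|.$$

The identities $LR=I-HR$ and $R'=-RH'R$ now give $\|\Omega^{-1}\hat{\mathcal K}^{(p)}\Omega\|_2\le C|\nu|^{-p}$ for $p\le4$. Cubic growth gives $\sum_k\Omega_k^{-2}\le C\epsilon^{-3}$. By Cauchy–Schwarz, row $o$ of $\hat{\mathcal K}^{(p)}$ has absolute sum at most $C\tau^{3/4}|\nu|^{-p}$. Replacing $\Omega$ by $\Omega^{-1}$ gives the same bound for column $o$.

*Step 3: decay in time.* Fourier inversion with $p=0,1,4$ yields

$$[\mathcal K(t)]\le C\tau^{3/4}\min\Big\{1,\ \frac{\log\tau}{|t|},\ \frac{\tau^3}{t^4}\Big\}.$$

Hence $\int[\mathcal K]\le C\tau^{3/4}\log^2\tau\le C\tau$ and $\int t^2[\mathcal K]\le C\tau^3$. Also $\int t^2|\Psi|\le C\tau^2$. Evaluating (12) at time 0 completes the proof. ∎

**Theorem 2.** Under Assumption 1, every response with $\|S^{-1}u\|_{\sup}\le\mu\le c\,\Gamma_n^{-4}$ in a symmetric norm satisfies

$$\|\dot x\|_{\sup}+\|F(x)\|_{\sup}\le C\Gamma_n\mu.$$

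*Proof.* Take $\chi$ as in Lemma 6. By Lemma 5, Theorem 1 applies to $x_\tau$ with disturbance bound $C(\mu+Z/\tau+\tau^2Z^2)$. Adding the fast motion gives

$$Z\le C\Gamma_n(\mu+Z/\tau+\tau^2Z^2)+Z/4+C\tau\mu+C\tau^3Z^2.$$

Choose $\tau$ to be a large constant multiple of $\Gamma_n$. The terms linear in $Z$ are absorbed, leaving

$$Z\le C_1\Gamma_n\mu+C_1\Gamma_n^3Z^2.\tag{13}$$

If $\mu<1/(4C_1^2\Gamma_n^4)$, then (13) excludes the value $Z_0=1/(2C_1\Gamma_n^3)$.

Replace $(u,\mu)$ by $(\theta u,\theta\mu)$ for $0\le\theta\le1$. The response depends continuously on $\theta$ over bounded time intervals. After the input ends, $F(x(t))\to0$ uniformly in $\theta$, by Lemma 1(i) and compactness. Thus $Z$ is continuous in $\theta$. It starts at 0 and never equals $Z_0$, so $Z<Z_0$ at $\theta=1$. Then (13) gives $Z\le2C_1\Gamma_n\mu$, and (11) completes the proof. ∎

## V. Computation of the Disturbance Bound

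We first bound the power flow margin, in order to deal with the smallness condition of Theorem 2. For a set $\mathcal B$ of buses, put $S_{\mathcal B}=\sum_{k\in\mathcal B}S_k$ and

$$s(\mathcal B)=\frac{S_{\mathcal B}S_{\mathcal B^c}}{S_{\mathcal B}+S_{\mathcal B^c}}.$$

**Lemma 7.** Under Assumption 1, $\mu_s\le C$. For the box norm, $\mu_s\le Cn^{-1/3}\log n$.

*Proof.* Let $|\mathcal B|\le n/2$. Suppose (5) is solvable within the angle limits for $u=\mu S\mathbf 1_{\mathcal B}$. Summing it over $\mathcal B$ gives

$$c\mu|\mathcal B|\le\mu s(\mathcal B)\le2C_0\cdot\#\{\text{lines leaving }\mathcal B\}.$$

The first claim follows by taking $\mathcal B=\{k\}$ with $\|\mathbf e_k\|=1$.

For the second, we may assume that $n$ is large, so that $d=\lfloor(n/(2C_0))^{1/3}\rfloor\ge\log n$. The balls $\mathcal B_0\subset\dots\subset\mathcal B_d$ around a bus contain at most $n/2$ buses. For some $j<d$,

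$$|\mathcal B_{j+1}|\le n^{1/d}|\mathcal B_j|\le(1+2d^{-1}\log n)|\mathcal B_j|.$$

At most $C|\mathcal B_j|d^{-1}\log n$ lines leave $\mathcal B_j$. Take $\mathcal B=\mathcal B_j$. ∎

**Theorem 3 (Static and dynamic margins).** Consider model (1) with the limits (3).

(i) For every inertialess network and every symmetric norm, with $\Gamma$ as in (6),
$$\hat\mu/\Gamma\le\mu_d\le\hat\mu.$$

(ii) Under Assumption 1, for the box norm,
$$c\,\hat\mu/\log n\le\mu_d\le\hat\mu.$$

(iii) Under Assumption 1, for every symmetric norm,
$$c\,\hat\mu/\log^{16}n\le\mu_d\le C\hat\mu.$$
The exponent 16 can be replaced by 4 when $\hat\mu\le\log^{-12}n$.

*Proof.* (i) If $\mu<\hat\mu/\Gamma$, Theorem 1 gives $\|\dot x\|_\infty<\bar y$ and $\|S^{-1}F(x)\|<\mu_s$. Lemma 1(iii) then gives the angle limits. Conversely, $\mu_d\le\mu_s$ by Lemma 1(ii). The step $u=\mu S\mathbf e_k$ with $\|\mathbf e_k\|=1$ produces $\dot x_k(0^+)=\mu$, so $\mu_d\le\bar y$.

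(ii), (iii) The same argument with Theorem 2 gives

$$\mu_d\ge c\min\{\hat\mu/\Gamma_n,\ \Gamma_n^{-4}\}.$$

By Lemma 7, $\hat\mu\le C$ in general and $\hat\mu\le C\log^{-3}n$ for the box norm. This proves all the lower bounds.

In view of Lemma 1(ii), it remains to show $\mu_d\le C\bar y$ in (iii). Apply the step used in (i), with $\mu<\mu_d$. Then $|F_k(x(t))|\le C\bar yt$ and $|q_k|\le\mu S_k+K_k\bar y$. Integrating row $k$ of (2) over $[0,2C_0]$ gives

$$2C_0\mu S_k\le C\bar y+T_k\mu S_k.$$

Since $T_k\le C_0$, we obtain $\mu\le C\bar y$. ∎

**Remark 2.** For the box norm, $\mu_d\le\hat\mu$ holds for all $M$ and $T$. On any topology, therefore, no allocation of inertia raises the margin by more than the factor $\Gamma$ over the inertialess network with the same $S$.

Under Assumption 1, a much more precise comparison holds.

**Theorem 4 (Effect of inertia).** Consider the box norm and two systems satisfying Assumption 1, with the same graph, $\Phi$, $\varphi^*$ and $S$. Write $\mu_d(\bar z)$ and $\mu_d'(\bar z)$ for their margins, and put $\varepsilon=n^{-1/10}$. If $n\ge n_0(C_0)$, $\bar y\ge\varepsilon$ and $\bar z>\varepsilon\mathbf 1$, then

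$$\mu_d(\bar z)\ge(1-\varepsilon)\,\mu_d'(\bar z-\varepsilon\mathbf 1).$$

The two systems may be interchanged, and either may be inertialess.

*Proof.* Let $\mu$ be smaller than the right side, and take a response $x$ of the first system with $\|S^{-1}u\|_{\sup}\le\mu$. By Lemmas 1 and 7, $\mu\le Cn^{-1/3}\log n$. For large $n$, Theorem 2 gives $Z\le C\mu\log n$ and $\|\dot x\|_\infty\le\varepsilon$.

Take a smooth $\chi\ge0$ supported in $[0,1]$, and $\tau=n^{1/9}$. Then $x_\tau$ is smooth and at rest for $t\le0$. It is a trajectory of the second system with

$$q'=M'\ddot x_\tau+D'\dot x_\tau+F(x_\tau),\qquad u'=S\dot x_\tau+F(x_\tau)+M'\ddot x_\tau+T'\dot q'.$$

The second and third derivatives of $x_\tau$ are $O(Z/\tau)$. By (9),

$$\frac d{dt}F(x_\tau)=\chi_\tau*\big(\nabla F(x)\dot x\big)+O(\tau Z^2)=\dot\chi_\tau*F(x)+O(\tau Z^2)=O(Z/\tau+\tau Z^2).$$

Lemma 5 and the positivity of $\chi$ now give, for large $n$,

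$$\|S^{-1}u'\|_{\sup}\le\mu+C(Z/\tau+\tau^2Z^2)\le\mu\big(1+Cn^{-1/9}\log^3n\big)\le(1+\varepsilon)\mu.$$

This is below $\mu_d'(\bar z-\varepsilon\mathbf 1)$, so $|E^\top x_\tau|\le\bar z-\varepsilon\mathbf 1$. Finally, $\|E^\top(x-x_\tau)\|_\infty\le C\tau Z\le\varepsilon$. ∎

Theorem 4 concerns disturbances spread over all buses. It makes no claim about the frequency nadir after one large outage.

Theorem 3 leaves a finite-dimensional problem, the evaluation of $\mu_s$. The next statement records how standard tools apply to it. Let $L_0=\nabla F(0)$, with pseudoinverse $L_0^+$, and put

$$A_u=E^\top L_0^+\Big(I-\frac{S\mathbf 1\mathbf 1^\top}{\mathbf 1^\top S\mathbf 1}\Big),\qquad A_v=E^\top L_0^+E\Phi,$$

$$\bar\psi(\zeta)=(\zeta-\sin\zeta)\cos\varphi^*+(1-\cos\zeta)\sin|\varphi^*|.$$

**Proposition 1.** Consider the box norm.

(i) On a tree, let $\mathcal B_l$ be either side of line $l$. Then
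$$\mu_s=\min_l\frac{\phi_l\big(\sin(|\varphi_l^*|+\bar z_l)-\sin|\varphi_l^*|\big)}{2s(\mathcal B_l)}.$$

(ii) On any network, $\mu\le\mu_s$ whenever some $\zeta$ satisfies the convex constraints
$$\mu|A_u|S\mathbf 1+|A_v|\bar\psi(\zeta)\le\zeta,\qquad0\le\zeta\le\bar z.\tag{14}$$

*Proof.* (i) The flow deviation on line $l$ is the right side of (5) summed over $\mathcal B_l$. It ranges over $[-2\mu s(\mathcal B_l),2\mu s(\mathcal B_l)]$. The numerator is the smaller of the two flow deviations at the angle limits.

(ii) The function $\psi(z)=f(z)-z\cos\varphi^*$ satisfies $|\psi(z)|\le\bar\psi(\zeta)$ for $|z|\le\zeta$. Hence $z\mapsto A_uu-A_v\psi(z)$ maps this box into itself. By Brouwer's theorem it has a fixed point, which is the vector of line angles of a solution of (5). Convexity follows from $\bar\psi_l''=\sin(|\varphi_l^*|+\zeta_l)\ge0$. ∎

**Remark 3.** Condition (14) is the angle condition of [1], with the $L^1$ norms of the impulse responses replaced by the absolute zero-frequency gains. These gains are no larger and require no simulation. For radial grids satisfying Assumption 1, part (i) and Theorem 3(ii) give the nonlinear dynamic margin in closed form up to a factor $O(\log n)$.

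## VI. Case Studies

Both examples are analytical. They use the box norm, $\varphi^*=0$ and $\gamma=\pi/4$. Unless stated otherwise, $\bar z_l=\pi/4$ and $\bar y=\infty$.

### A. A Chain of Identical Buses

**Proposition 2.** Take a path of $n$ identical buses of any fixed type, with unit couplings. Make either $\bar y$ or the angle limit of the first line sufficiently small, depending on $n$. Then $\mu_d\le C\hat\mu/\log n$. Thus the logarithm for the box norm in Theorem 3 cannot be improved in order.

*Proof.* Linearize at the equilibrium. For real $s>0$, write the common entry of $H(s)$ as $4\sinh^2(\alpha/2)$. Substitution verifies that

$$R_{1k}:=\big((H(s)+L_0)^{-1}\big)_{1k}=\frac{\cosh((n-k+\frac12)\alpha)}{2\sinh(\alpha/2)\sinh(n\alpha)}\ge\frac{e^{-k\alpha}}{2\sinh(\alpha/2)}.$$

For $k\ge2$, the transfer functions from $u_k$ to $\dot x_1$ and to $x_2-x_1$ are $sBR_{1k}$ and $HBR_{1k}$. At $\alpha=1/k$, both $s$ and $H$ have order $k^{-2}$, so both transfer functions are at least $c/k$.

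The $L^1$ norm of an impulse response dominates its Laplace transform at every $s>0$. For either output, these norms therefore sum to at least $c\log n$. Choosing the sign of each input to match its impulse response, we obtain an input $u^0$ with $u_1^0=0$ and $|u^0|\le S\mathbf 1$ that drives the linear output above $c\log n$ in finite time.

The nonlinear response to $\mu u^0$ differs from the linear one by $O(\mu^2)$, with a constant depending on $n$. If the tightened limit $\epsilon$ is small enough, this gives $\mu_d\le C\epsilon/\log n$. Proposition 1(i) gives $\hat\mu\ge c\epsilon$ in both cases. ∎

### B. A Ring with a Weak Tie Line

Take an inertialess ring with unit couplings and $n=4N$ buses, numbered from 0. Let $S_0=S_{2N}=N^3$ and $S_k=1$ otherwise. Join buses $N$ and $3N$ by a tie line of coupling $N^{-2}$. Constants in this example are absolute.

**Proposition 3.** For large $N$, this network has $\mu_d\ge cN^{-3}/\log n$. With $\bar u=\mu S\mathbf 1$, the condition of [1] can certify the angle limits only if $\mu\le CN^{-10/3}$. It thus loses a factor of at least $cn^{1/3}/\log n$.

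*Proof.* Let $\mu=N^{-3}/10$ and solve (5). Flows run from higher to lower angles, so no flow exceeds the total positive injection, which is at most $0.3$. The ring lines therefore satisfy their limits.

Let $z$ be the angle across the tie line. Along either arc from bus 0 to bus $2N$, the flows vary by at most $N^{-2}(1+|z|)$. The angle at each midpoint is then within $(1+|z|)/(2\kappa N)$ of $(x_0+x_{2N})/2$. Hence $|z|\le(1+|z|)/(\kappa N)$, and the tie line also satisfies its limit. Thus $\mu_s\ge N^{-3}/10$. Since $\Lambda=O(\log n)$, Theorem 3(i) gives the first claim.

By Remark 3, the condition of [1] implies (14). In the linearized network, a unit disturbance at bus 0 produces a flow of magnitude $\frac14+O(N^{-2})$ on every ring line. So (14) forces $\zeta_l\ge\mu N^3/5$ on those lines.

A unit transfer between the ends of the tie line produces a flow $N/(2N+2)\ge1/3$ on each ring line. By symmetry of $L_0^+$, these are the corresponding entries in the tie-line row of $|A_v|$. That row of (14) gives $cN(\mu N^3)^3\le\pi/4$, which proves the second claim. ∎

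## VII. Conclusion

For lossless grids with angle limits below $\pi/2$ and symmetric uncertainty sets, the nonlinear power flow equations and the frequency limit determine the margin against all time-varying disturbances up to a polylogarithmic factor. This holds for every inertialess network, and for networks with inertia and governors under bounded local parameters and cubic growth. For proportional box uncertainty the factor is a single logarithm, and it is necessary.

These are scaling results. The constants are large, those under Assumption 1 depend on the damping, and no numerical advantage over [1] is claimed on small systems. An arbitrary bus-by-bus bound is covered only in the sufficient direction, by enclosing it in a symmetric set. The best exponents for general symmetric norms, the efficient approximation of $\mu_s$ on meshed networks, and the effect of losses and voltage dynamics are left open.
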